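# Beyond Mode Masks: A Counterexample and a Short Proof of a Corrected Fundamental Lemma for Piecewise Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Willems' fundamental lemma describes the trajectories of a linear system through a Hankel matrix of measured data. Giacomelli, Lopez, Formentin, Müller and Breschi recently stated an extension to piecewise affine (PWA) systems, with one coefficient vector per mode. That statement is false, so it must be corrected before its proof can be simplified. We provide: $(i)$ a two-mode example that meets all of its hypotheses and violates both of its implications; $(ii)$ a corrected equivalence, built on the same Hankel matrices, for piecewise affine ARX models with a given partition, controllable modes, and one noise-free, persistently excited trajectory per mode; and $(iii)$ a short, self-contained proof of this equivalence. The proof invokes no earlier fundamental lemma and needs neither a state-space realization nor a dimension count.

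## I. Introduction

Much of direct data-driven control, including data-enabled predictive control [3], rests on the fundamental lemma of Willems et al. [11]. For a controllable linear system, it says that the windows of one sufficiently excited trajectory span all trajectories of the same length. The original proof compares the annihilators of the data with those of the system. A state-space proof appears in [10], and [1] gives a constructive one based on a filtering identity of Green and Moore [6].

For affine systems, linear combinations are replaced by affine ones. This representation was derived in [2] from a rank condition on input/state data. The rank condition was then obtained from persistence of excitation in [8], and the excitation requirement was weakened in [9]. The proofs in [1], [8], [10] have two stages. They first use the controllability matrix to show that an input/state data matrix has full row rank, and then convert this rank into a statement about trajectories.

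The step to PWA systems is taken in [5, Theorem 2]. Each mode receives a Hankel matrix and a coefficient vector, called a *selector*, and a binary mask retains the active mode at each time. The argument combines the affine lemma of [8], a result on sums of behaviors [4], and a dimension formula. However, the mask transfers no information between modes at a switch, and the resulting set is in general not the behavior of the system.

*Contribution.* We do not prove [5, Theorem 2] as printed, because both of its implications fail (Proposition 2). We prove instead an exact description of the same behavior, from the same data matrices and under the hypotheses of [5] as spelled out in Section II (Theorem 1). It uses one selector per *visit* to a mode, and this selector must also reproduce the samples just before the visit. Joining trajectories along such overlaps is the weaving idea of [7]. We also identify mode sequences for which the printed statement, or half of it, survives (Proposition 1).

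The simplification lies in the single-mode step, which we prove from scratch. The error in any affine relation satisfied by the data obeys an autonomous recursion. Controllability continues the data into any desired trajectory, so the error starts at zero and stays there. Testing against annihilators comes from [11], and filtering by the characteristic polynomial comes from [6], [1]. Propagating zeros through the filtered recursion is discussed, for a converse question, in [1, Appendix], following [6]. What we add is to let the data supply the initial zeros and to reach the target by patching trajectories. This replaces both the rank computation and its conversion into trajectories.

*Outline.* Section II fixes the setting and recalls the claim of [5]. Section III states the corrected lemma, and Section IV compares it with that claim. Section V gives the counterexample. Proofs are collected in the Appendix.

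*Notation.* Intervals consist of integers, $[S]=\{1,\dots,S\}$, and $\mathbf 1$ is a vector of ones. The shift is $(q\zeta)_t=\zeta_{t+1}$, and $\zeta_I$ stacks the samples $\zeta_t$ with $t\in I$. The Hankel matrix $\mathcal H_\ell(\zeta_{[1,N]})$ has columns $\zeta_{[t,t+\ell-1]}$, $t\in[1,N-\ell+1]$. Its block rows are numbered $0,\dots,\ell-1$, and $[\,\cdot\,]_I$ keeps those in $I$. A signal is persistently exciting (PE) of order $\ell$ if this matrix has full row rank, in which case it is also PE of every lower order.

## II. Setting & Goal

Let $w_t=\mathrm{col}(u_t,y_t)\in\mathbb R^{n_u+n_y}$. We study the piecewise affine ARX (PWARX) model of lag $\rho$,

$$
y_t+\sum_{j=1}^{\rho}a_j(s_t)\,y_{t-j}=\sum_{j=0}^{\rho}b_j(s_t)\,u_{t-j}+c(s_t), \tag{1}
$$

whose mode $s_t\in[S]$ is selected by

$$
s_t=i\iff \mathrm{col}\big(y_{[t-\rho,t-1]},\,u_{[t-\rho,t]}\big)\in\mathcal P_i . \tag{2}
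$$

The polyhedra $\mathcal P_i$ are given, and every regressor belongs to exactly one of them. Following [5, Definition 9 and Assumption 7], we impose (1) for $t\ge\rho$, and (2) for $t\geq0$ with $w_t=0$ at negative times. Remark 1 covers the alternative of imposing (1) from $t=0$.

Fix a horizon $L\ge1$. The truncated behavior $\mathcal B_{|L}$ consists of the restrictions of solutions $(w,s)$ to $[0,L-1]$. A finite solution can be continued under any input. Hence $(w,s)\in\mathcal B_{|L}$ exactly when (1) holds on $[\rho,L-1]$ and (2) holds on $[0,L-1]$.

**Definition 1 (Trajectory of a mode).** A sequence $w$ on an interval $I$ is an *$i$-trajectory* if it satisfies (1), with $i$ in place of $s_t$, at every $t$ such that $[t-\rho,t]\subseteq I$.

Shifts, restrictions and affine combinations of $i$-trajectories are again $i$-trajectories.

**Assumption 1 (Controllable modes).** For every $i\in[S]$ and any two finite $i$-trajectories, some finite $i$-trajectory starts with the first and ends with the second.

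This is the patching property that defines controllability of a behavior (cf. [9, Section 4.1]). It holds, in particular, when the $i$-trajectories are the input/output sequences of an affine state-space model with a controllable pair: one steers the state from the end of the first trajectory to the start of the second.

**Assumption 2 (Local data).** For every $i\in[S]$, we are given an $i$-trajectory $w^{i,d}_{[1,N_i]}$ whose input is PE of order $n+L+1$, where $n=n_y\rho$.

That each local dataset is a trajectory of its mode is also the hypothesis of [5, Theorem 1]. The excitation order in [5, Assumption 6] is $n_x+L+1$, where $n_x$ is the state dimension of a PWA state-space model with the same input/output trajectories as (1)–(2) (see [5, Definition 1]). Assumption 2 asks for no more.

**Lemma 1 (Excitation order).** *If a PWA state-space model with finitely many regions and state dimension $n_x$ has the same input/output trajectories as (1)–(2), then $n\le n_x$.*

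*Proof.* Given in Appendix A. ∎

Write $H_i=\mathcal H_L(w^{i,d}_{[1,N_i]})$. The statement under study is the following.

**Claim 1 ([5, Theorem 2]).** *Under the hypotheses of [5], and for $L\ge\rho$, a pair $(w,s)$ belongs to $\mathcal B_{|L}$ if and only if (2) holds on $[0,L-1]$ and there are selectors $\mathcal G_1,\dots,\mathcal G_S$ such that*

$$
\mathbf 1^\top\mathcal G_i=1\quad\forall i\in[S],\qquad
w_t=[H_{s_t}]_{\{t\}}\,\mathcal G_{s_t}\quad\forall t\in[0,L-1]. \tag{3}
$$

The first equality in (3) is [5, (32)]. The second is the masked sum [5, (37)], read one time instant at a time. The remaining condition [5, (40)] is (2) with the past samples replaced by their expressions in (3), so it is equivalent to (2) once (3) holds.

Our goal is to replace (3) by a condition that does characterize $\mathcal B_{|L}$, and to prove this directly.

## III. PWA behaviors from overlapping windows

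### A. Local behaviors from data

We start with one mode and an arbitrary part of the horizon. For $I=[0,L-1]$, the next result is the input/output form of the affine lemma of [8].

**Lemma 2 (Windows of one mode).** *Let Assumptions 1–2 hold, let $i\in[S]$, and let $I\subseteq[0,L-1]$ be a nonempty interval. A sequence $v$ on $I$ is an $i$-trajectory if and only if $v=[H_i]_I\,g$ for some $g$ with $\mathbf 1^\top g=1$.*

*Proof.* Given in Appendix B. ∎

### B. Joining local behaviors across switches

The *runs* of a mode sequence $s_{[0,L-1]}$ are the maximal intervals $[\alpha_k,\beta_k]$, $k\in[r]$, on which it is constant. Let $i_k$ be the mode on the $k$-th run. The first output of a run depends on the preceding $\rho$ samples, so we extend each run backwards to

$$
I_k=\big[\max\{0,\alpha_k-\rho\},\ \beta_k\big].
$$

**Theorem 1 (Corrected PWA fundamental lemma).** *Let Assumptions 1–2 hold. A pair $(w,s)$ belongs to $\mathcal B_{|L}$ if and only if (2) holds on $[0,L-1]$ and there are selectors $g_1,\dots,g_r$ such that*

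$$
\mathbf 1^\top g_k=1,\qquad w_{I_k}=[H_{i_k}]_{I_k}\,g_k,\qquad\forall k\in[r]. \tag{4}
$$

*Proof.* Given in Appendix C. ∎

As in [5], the switching rule can be written in terms of the selectors. Indeed, for $t$ in the $k$-th run, every sample in (2) is either a zero at a negative time or part of $[H_{i_k}]_{I_k}g_k$. Theorem 1 needs no dwell time, no stability, and no controllability of the switched system as a whole.

**Remark 1 (Systems started at rest).** Equations (6)–(7) of [5] can also be read as imposing (1) from $t=0$, with zero past. Let Assumptions 1–2 hold and let $L>\rho$. By Lemma 2 with $I=[0,\rho]$, equation (1) holds at time $t$ exactly when

$$
\mathbf 1^\top g_t=1,\qquad w_{[t-\rho,t]}=[H_{s_t}]_{[0,\rho]}\,g_t
$$

for some $g_t$. Imposing this and (2) for all $t\in[0,L-1]$ therefore describes the behavior under that reading too. In the remaining case $L=\rho$ of that reading, the data need not determine the behavior at all (Appendix F).

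## IV. When is one selector per mode enough?

Conditions (3) and (4) differ in two ways: (3) shares one selector among all runs of a mode, and it has no overlaps. The next result shows what can be retained from Claim 1.

**Proposition 1 (Scope of the masked representation).** *Let Assumptions 1–2 hold.*

1. *For constant $s$, the equivalence in Claim 1 is true.*
2. *If $(w,s)\in\mathcal B_{|L}$ and no mode has two runs, then (3) is solvable.*
3. *Let $L>\rho\ge1$, and let $(w,s)\in\mathcal B_{|L}$ satisfy $s_0=\dots=s_{L-2}\ne s_{L-1}$. If $y_{L-1}$ is changed to any other value, the pair leaves $\mathcal B_{|L}$, yet (2) still holds and (3) is still solvable.*

*Proof.* Given in Appendix D. ∎

Thus a single switch can leave an output completely unconstrained by (3). When a mode is revisited, (3) can also exclude true trajectories, as we show next.

## V. Illustrative counterexample

Consider the system $x_{t+1}=Ax_t+Bf(u_t)$, $y_t=x_t$, with

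$$
A=\begin{bmatrix}0&1\\ 1/2&0\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1\end{bmatrix},\qquad
f(u)=\begin{cases}u,&u<1,\\ 2u-1,&u\ge1.\end{cases} \tag{5}
$$

Its PWARX form is $y_t=Ay_{t-1}+Bf(u_{t-1})$, with $s_t=1$ if $u_{t-1}<1$ and $s_t=2$ otherwise. Here $\rho=1$ and $n=n_x=2$. Take $L=3$, and collect data from rest with the input

$$
u^d_{[1,23]}=(\underbrace{0,0,0,0,0,-1,0,0,0,0,0,2}_{s^d_t=1},\ \underbrace{2,2,2,2,2,3,2,2,2,2,2}_{s^d_t=2}). \tag{6}
$$

Now let $u_{[0,2]}=(2,0,0)$, so that (2) gives $s_{[0,2]}=(1,2,1)$. We compare two output sequences:

$$
y=\left(\begin{bmatrix}0\\0\end{bmatrix},\begin{bmatrix}0\\3\end{bmatrix},\begin{bmatrix}3\\0\end{bmatrix}\right),\qquad
\hat y=\left(\begin{bmatrix}0\\0\end{bmatrix},\begin{bmatrix}0\\3\end{bmatrix},\begin{bmatrix}2\\0\end{bmatrix}\right).
$$

**Proposition 2 (Both implications of Claim 1 fail).** *The system (5) and the data (6) satisfy the standing assumptions of [5] and the hypotheses of [5, Theorem 2]. Nevertheless:*

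1. *$(u,y,s)$ belongs to $\mathcal B_{|3}$, but (3) has no solution;*
2. *$(u,\hat y,s)$ does not belong to $\mathcal B_{|3}$, but (2) holds and (3) has a solution.*

*Proof.* Given in Appendix E. ∎

Both sequences start at rest, and no input lies on the switching boundary. The example is therefore independent of the conventions for initial conditions and boundaries.

The example also locates the gap in [5, Appendix C]. There, the masked image is identified with the behavior along $s$ on the ground that their dimensions agree, but neither inclusion is established. Here neither set contains the other.

Finally, neither change made in (4) can be dropped. Without overlaps, Proposition 1(3) still applies. With overlaps but only one selector per mode, the conditions imply (3), so they reject the true output $y$.

## VI. Conclusions

The masked representation in [5, Theorem 2] can both accept false trajectories and reject true ones. For PWARX models with a given partition, controllable modes and noise-free, persistently excited local data, exactness is restored by using one selector per run and an overlap of $\rho$ samples. The whole proof consists of Appendices B and C. We have not examined the results of [5] on regularization and misclassification.

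## Appendix

### A. Proof of Lemma 1

Take $u\equiv0$. Every $y_{[0,\rho-1]}\in\mathbb R^{n}$ starts a solution of (1)–(2), and hence is produced by some state $x_0\in\mathbb R^{n_x}$. For each of the finitely many sequences of $\rho$ state-space regions, $y_{[0,\rho-1]}$ is an affine function of $x_0$. So $\mathbb R^n$ is a finite union of affine subspaces of dimension at most $n_x$, which forces $n\le n_x$. ∎

### B. Proof of Lemma 2

We drop the index $i$, and "trajectory" means $i$-trajectory. The columns of $[H]_I$ are trajectories, and so are their affine combinations.

Conversely, let $v$ be a trajectory on $I$, and let $\varphi$ be a real affine function that vanishes on the columns of $[H]_I$. It suffices to show that $\varphi(v)=0$, since the affine hull of the columns is the common zero set of all such functions. For any trajectory $w$ on $[1,T]$, define the error

$$
e_t=\varphi(w_{t+I}),\qquad t\in[1,T-L+1].
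$$

By the choice of $\varphi$, the error of the data $w^d_{[1,N]}$ is zero.

*The error is autonomous.* Write (1) as $a(q)y=b(q)u+c$, where

$$
a(z)=z^\rho\,\mathrm{Id}+\sum_{j=1}^\rho a_jz^{\rho-j},\qquad b(z)=\sum_{j=0}^\rho b_jz^{\rho-j}.
$$

The polynomial $p(z)=(z-1)\det a(z)$ is monic of degree $n+1$. Applying $(q-1)\operatorname{adj}a(q)$, whose degree is at most $n-\rho+1$, gives

$$
p(q)\,y=(q-1)\operatorname{adj}a(q)\,b(q)\,u\qquad\text{on }[1,T-n-1].
$$

Thus $(p(q)w)_t$ is a fixed linear function of $u_{[t,t+n+1]}$. Since $p(1)=0$, the operator $p(q)$ also removes the constant term of $\varphi$. Hence there is a vector $m$, independent of $w$ and $t$, such that

$$
(p(q)e)_t=m^\top u_{[t,t+n+L]},\qquad t\in[1,T-n-L].
$$

On the data, this reads $m^\top\mathcal H_{n+L+1}(u^d)=0$, so $m=0$ by Assumption 2. Therefore $p(q)e=0$ along *every* trajectory.

*The error stays at zero.* By Assumption 1, some trajectory $w$ starts with $w^d$ and ends with $v$. Continue it for $L-1-\max I$ further steps under any input, so that its last error is $e_{T-L+1}=\varphi(v)$. Its first $N-L+1$ errors are those of the data, and so they vanish. There are more than $n+1$ of them, because Assumption 2 forces $N\ge n+L+1$. The monic recursion $p(q)e=0$, of order $n+1$, now gives $e\equiv0$. In particular, $\varphi(v)=0$. ∎

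### C. Proof of Theorem 1

We have $[t-\rho,t]\subseteq I_k$ exactly when $t\in[\alpha_k,\beta_k]$ and $t\ge\rho$. The runs partition $[0,L-1]$. Hence (1) holds on $[\rho,L-1]$ if and only if each $w_{I_k}$ is an $i_k$-trajectory. By Lemma 2, this is equivalent to the solvability of (4). ∎

### D. Proof of Proposition 1

Throughout, a mode that does not occur in $s$ receives any selector whose entries sum to one.

1. There is one run, and $I_1=[0,L-1]$. Thus (3) reduces to (4), and Theorem 1 applies.
2. Take the selectors of Theorem 1 and set $\mathcal G_{i_k}=g_k$. This is well defined because the modes $i_k$ are distinct.
3. Since $L-1\ge\rho$, equation (1) determines $y_{L-1}$, so the modified pair is not in $\mathcal B_{|L}$. Rule (2) on $[0,L-1]$ does not involve $y_{L-1}$. The sequence $w_{[0,L-2]}$ is an $s_0$-trajectory. Since $\rho\ge1$, any single sample is an $s_{L-1}$-trajectory. Lemma 2, with $I=[0,L-2]$ and with $I=\{L-1\}$, supplies the two selectors needed in (3). ∎

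### E. Proof of Proposition 2

*Hypotheses on the system.*

- The eigenvalues of $A$ are $\pm1/\sqrt2$, so the system is stable.
- Since $y=x$, it is observable in one step and has the same trajectories as its PWARX form. Its observability matrices begin with the identity, which gives [5, Assumption 2].
- Under a common input, two outputs differ by $A^t(x_0-x_0')$. This never vanishes for $x_0\neq x_0'$, which gives [5, Assumption 1].
- The pairs $(A,B)$ and $(A,2B)$ are controllable, and $f$ is a bijection of $\mathbb R$. Hence both modes are controllable, and so is the switched system in either form.
- The model is minimal. Two states are needed because $y_0$ ranges over $\mathbb R^2$, and two regions are needed because $f$ is not affine.

*Hypotheses on the data.* The modes in (6) are known, and each local dataset is one uninterrupted run. Let $J$ be the $6\times6$ matrix with ones on the antidiagonal and zeros elsewhere. The first six columns of $\mathcal H_6(u^{1,d})$ form $-J$, while

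$$
\mathcal H_6(u^{2,d})=J+2\,\mathbf 1\mathbf 1^\top=J\,(\mathrm{Id}+2\,\mathbf 1\mathbf 1^\top).
$$

Both square matrices are invertible, so both inputs are PE of order $6=n_x+L+1$.

*Statement 1.* From $y_0=0$, the system gives $y_1=Bf(2)=\mathrm{col}(0,3)$ and $y_2=Ay_1=\mathrm{col}(3,0)$. Hence $(u,y,s)\in\mathcal B_{|3}$. If (3) held, $H_1\mathcal G_1$ would be a $1$-trajectory $(u',y')$ agreeing with $(u,y)$ at times $0$ and $2$. Agreement at time $0$ gives

$$
y_1'=\mathrm{col}(0,2),\qquad y_2'=Ay_1'+Bu_1'=\mathrm{col}(2,u_1').
$$

So $y_2'\ne y_2$, a contradiction.

*Statement 2.* The sequences $y$ and $\hat y$ differ but share their input and initial value, so $(u,\hat y,s)\notin\mathcal B_{|3}$. Apply $u$ to each mode separately, starting from $y_0=0$. Mode 1 yields $\hat y_0$ and $\hat y_2$ at times $0$ and $2$, and mode 2 yields $\hat y_1$ at time $1$. By Lemma 2, these two trajectories equal $H_1\mathcal G_1$ and $H_2\mathcal G_2$ for selectors whose entries sum to one. These selectors solve (3). ∎

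### F. The case $L=\rho$ in Remark 1

Let $S=1$ and $L=\rho=1$. For $\kappa\in\{1/2,1/3\}$, consider the scalar system

$$
y_t=u_{t-1}+1+\kappa\,(y_{t-1}-u_t).
$$

The state $x_t=y_t+\kappa u_t$ satisfies $x_{t+1}=\kappa x_t+(1-\kappa^2)u_t+1$. Both systems are thus stable, controllable and observable, with $n_x=1$.

Started at rest, both map the input $(0,1,1,2,2)$ to the output $(1,1,2,2,3)$. This input is PE of order $3=n_x+L+1$, since its depth-three Hankel matrix has determinant $1$. Yet the one-step behaviors from rest, given by $y_0=1-\kappa u_0$, are different. No condition built from the data and the partition alone can describe both.
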